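# ADAPTIVE ESTIMATION IN CONSISTENT ELLIPTICAL DISTRIBUTIONS: A CORRECTION WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract.* This paper revisits the main theorem of Bhattacharyya and Bickel, which gives rates for the mean, precision matrix and density generator of an elliptical distribution. As printed, the theorem is vacuous, because no generator meets its regularity condition. If that condition is imposed only on bounded intervals, all three conclusions are false. We give a short proof of a corrected version.

We assume a Gaussian scale mixture whose mixing precision has finite mean, and a pilot estimator with Euclidean and Frobenius error $O_P(\omega)$, $\omega\to0$. The precision matrix has eigenvalues bounded above and below and $s$ nonzero off-diagonal entries, with $(p+s)\log(ep)=o(n)$. The pilot is rounded to a grid or is independent of the sample, and the weights are clipped and rescaled. With a suitable penalty, the mean and precision estimators then have error $O_P(\omega+\sqrt{(p+s)\log(ep)/n})$. In fixed dimension, the unmodified generator estimator has error $O_P(\omega+(\log n/n)^{1/3})$ uniformly on compact subsets of $(0,\infty)$. In growing dimension we obtain a weaker bound on its relative error.

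*AMS subject classifications:* Primary 62G05, 62H12; secondary 62G20, 62J07.

*Keywords and phrases:* Elliptical density, monotone density estimation, graphical lasso, change of measure.

## 1. Introduction.

An elliptical density is described by a center, a scatter matrix and a univariate function called its generator. Bhattacharyya and Bickel [2] estimate all three, starting from pilot estimates of the center and scatter. They fit a monotone generator to the estimated radii and smooth its logarithm by a spline. The slopes of the spline then serve as weights in a mean and in a graphical lasso. Their main result is Theorem 6 of [2], with Theorem 5 as its fixed dimensional case.

That result has no nonvacuous proof at its printed strength, as Proposition 2 below shows. What we prove is a corrected theorem, and it needs some changes to the procedure.

In fixed dimension, adaptive estimation for elliptical models goes back to Bickel [3], who used Le Cam's device of discretizing a pilot and changing measure [10]. Tyler [15] exploited the fact that the directions of elliptical data do not depend on the radial law. The uniform rate $(\log n/n)^{1/3}$ for Grenander-type estimators is studied in [6, 8], and Yang and Barber [17] give an elementary proof. Xu and Samworth [16] estimate log-concave generators from an independent pilot.

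In high dimensions, Rothman et al. [14] proved the Frobenius rate $\sqrt{(p+s)\log p/n}$ for the Gaussian graphical lasso. Loh and Wainwright [11] derive such bounds from the stationarity condition, as we do. Our splitting of the noise into its largest entries and a remainder follows an idea of Bellec, Lecué and Tsybakov [1]. For elliptical data, Lu and Feng [12] analyze a graphical lasso based on spatial signs. Feng and Zhuang [7] combine an estimated generator, a clipped score and a graphical lasso in a mixture model. Both papers treat procedures different from that of [2], and we know of no valid earlier proof for the latter.

### 1.1. *Contributions and Outline of the Paper.*

The argument is a quantitative, sparse version of Le Cam's device. If the pilot is exactly right, the weights are independent of the directions of the observations, so exponential bounds hold for any choice of weights. One application of the Cauchy–Schwarz inequality carries these bounds to a pilot that is nearly right.

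1. Section 2 states the printed theorem and its correction.
2. Sections 3 and 4 treat an exact pilot.
3. Section 5 changes measure and proves the corrected theorems.
4. Section 6 gives the counterexamples.

No lemma of [2] is used. The strong approximation, bracketing entropy and spline asymptotics of that paper are not needed. Apart from textbook facts, our only outside input is the Vapnik–Chervonenkis inequality (3.1).

## 2. Elliptical Distributions and Main Results.

As in [2], we work with elliptical families that are *consistent* in the sense of Kano [9], that is, with Gaussian scale mixtures.

**Definition 1.** Fix a law on $(0,\infty)$, not depending on $n$ or $p$. For $\theta=(\mu,\Omega)$ with $\Omega=\Sigma^{-1}\succ0$, let $P_\theta$ be the law of $(X_i,\xi_i)_{i\le n}$, where
$$X_i=\mu+\xi_i^{-1/2}\Sigma^{1/2}Z_i .$$
Here the $\xi_i$ have the fixed law, $Z_i\sim N(0,I_p)$, and all these variables are independent. Only the $X_i$ are observed. The true parameter is $\theta_0=(\mu_0,\Omega_0)$, and $P_0=P_{\theta_0}$.

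Put $Y_\theta(x)=(x-\mu)^T\Omega(x-\mu)$. The density of $X_i$ is $(\det\Omega)^{1/2}g(Y_\theta(x))$, with generator
$$g(y)=\mathbb E\big[(\xi/2\pi)^{p/2}e^{-\xi y/2}\big].$$
This function is positive, smooth and decreasing on $(0,\infty)$. Write $\phi=\log g$. Let $V(y)=(\pi y)^{p/2}/\Gamma(p/2+1)$ be the volume of a ball of radius $\sqrt y$. Under $P_\theta$, the distribution function $F$ of $Y_\theta(X_i)$ satisfies $dF=g\,dV$.

The estimation steps are as follows.

**(1)** Take a pilot $\hat\theta=(\hat\mu,\hat\Omega)$. Let $\hat Y_i=Y_{\hat\theta}(X_i)$, with empirical measure $Q_n$.

**(2)** Compute the monotone maximum likelihood estimator of $g$. This is (3.4)–(3.5) of [2], which in the usual min–max form [13] reads
$$\hat g(y)=\inf_{0\le u<y}\ \sup_{v\ge y}\ \frac{Q_n(u,v]}{V(v)-V(u)}.\tag{2.1}$$

**(3)** Choose weights $a_i\ge0$, not all zero, by any measurable function of $(\hat Y_1,\dots,\hat Y_n)$. The negated spline slopes of [2] are one such choice. We call the weights *clipped* if, for a fixed $c\ge1$, each has been moved to the nearest point of
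$$\Big[\frac{p}{c\,(p+\hat Y_i)},\ \frac{c\,p}{p+\hat Y_i}\Big].$$
Clipped or not, rescale them so that $\sum_i a_i\hat Y_i=np/2$.

**(4)** For a penalty $\nu\ge0$, set
$$\tilde\mu=\frac{\sum_i a_iX_i}{\sum_i a_i},\qquad S=\frac2n\sum_i a_i(X_i-\tilde\mu)(X_i-\tilde\mu)^T,$$
$$\tilde\Omega=\arg\min_{\Omega\succ0}\big\{\operatorname{tr}(S\Omega)-\log\det\Omega+\nu|\Omega^-|_1\big\}.\tag{2.2}$$

Clipping and rescaling do not appear in [2]. The rescaling is the sample version of $\mathbb E[-Y\phi'(Y)]=p/2$. It leaves $\tilde\mu$ unchanged and multiplies $S$ by a scalar.

### 2.1. *Some Notations.*

For a matrix $A$, the operator, Frobenius and maximum-entry norms are $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$. Its diagonal and off-diagonal parts are $A^+$ and $A^-$, and $|A|_1$ is the sum of its absolute entries. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and view $\theta$ as a vector in $\mathbb R^{p+p^2}$. With $s$ as in (A2) below, put
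$$k=p+s,\qquad \ell=\log(ep).$$
The weights enter our bounds only through the observable number $\tau$ defined by
$$w_i=\frac{a_i}{\sum_j a_j},\qquad \beta_i=\frac{a_i\hat Y_i}{\sum_j a_j\hat Y_j},\qquad 
\tau^2=\max\Big\{\sum_i \frac{w_i^2\hat Y_i}{p},\ \max_i\beta_i\Big\}.$$
Since $\sum_i\beta_i=1$, we have $\tau^2\ge1/n$.

### 2.2. *Main Results.*

We keep the first three assumptions of [2].

**(A1)** $\|\hat\theta-\theta_0\|_2=O_P(\omega)$ for a deterministic sequence $\omega\to0$.

**(A2)** $\Omega_0^-$ has at most $s$ nonzero entries.

**(A3)** The eigenvalues of $\Sigma_0$ lie in $[1/L,L]$ for a constant $L\ge1$.

The printed theorem has two more hypotheses. Let $J_1(t)$ and $J_2(t)$ bound the probabilities that $\|\hat\mu-\mu_0\|_2$ and $\|\hat\Omega-\Omega_0\|_F$ exceed $t$. Let $H$ be the upper tail function of a coordinate of $X_i$.

**(G)** $g$ is twice continuously differentiable with $g''$ bounded. Both $g'$ and $\phi'$ are bounded away from $0$ and $-\infty$, and $\int(\phi'')^2<\infty$.

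**(A4)** For positive constants $c_1,\dots,c_5$, and for $t$ of order $\sigma_1$ and $\sigma_2$ respectively,
$$p\,\{c_1e^{-c_2t}J_1(t)J_2(t)\}^n\to0,\qquad c_3\,p^2\{H(t)J_1(t)J_2(t)\}^ne^{-c_4nt-c_5nt^2}\to0 .$$

Under (G) and (A1)–(A4), Theorems 5 and 6 of [2] assert the following, for fixed and growing $p$ respectively.

- (a) $\|\tilde\mu-\mu_0\|_2=O_P(\sqrt p\,\sigma_1)$.
- (b) $\|\tilde\Omega-\Omega_0\|_F=O_P(\sqrt{p+s}\,\sigma_2)$ for $\nu=O(\sigma_2)$.
- (c) $\hat g$ converges to $g$ uniformly at the rate $(\log n/n)^{1/3}$.

**Proposition 2.** *No generator satisfies (G) on $(0,\infty)$. If (G) is required only on bounded intervals, then each of (a), (b) and (c) fails for some Gaussian model meeting all the hypotheses. This happens both for fixed $p$ and for $p=\lfloor\sqrt n\rfloor$. Assertions (a) and (b) fail whatever estimators are used.*

The form of (A4) comes from Lemmas 10–12 of [2], which multiply tail bounds where a union bound would add them. We replace (G) and (A4) by the following.

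**(A4′)** $\mathbb E\xi<\infty$, $k\ell/n\to0$, and one of two cases holds.

- **(I)** The pilot is independent of the sample. In this case put $\rho=\omega+n^{-1/2}$.
- **(R)** The pilot in (A1) is arbitrary, but before Step (1) each of its entries is rounded to the nearest multiple of $\sqrt{\ell/n}$. In this case $\hat\theta$ denotes the rounded pilot, and $\rho=\omega+\sqrt{k\ell/n}$.

The condition $\mathbb E\xi<\infty$ already follows from (G) on bounded intervals, because $|g'(y)|\uparrow\pi\,\mathbb E(\xi/2\pi)^{p/2+1}$ as $y\downarrow0$. It leaves small values of $\xi$ unrestricted, so $X_i$ need have no moments.

We first state the fixed dimensional result.

**Theorem 3.** *Let $p$ be fixed, and assume (A1) and (A3). For (a) and (b), assume also (A4′), clip the weights and take $\nu=0$. Then:*

*(a) $\|\tilde\mu-\mu_0\|_2=O_P(n^{-1/2}+\omega)$.*

*(b) $\|\tilde\Omega-\Omega_0\|_F=O_P(n^{-1/2}+\omega)$.*

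*(c) For every compact interval $I\subset(0,\infty)$,*
$$\sup_I|\hat g-g|=O_P\big((\log n/n)^{1/3}+\omega\big).$$

Part (c) needs neither rounding nor independence. Section 6 shows that its term $\omega$ cannot be removed.

Now let $p$ vary with $n$. Fix $\varepsilon\in(0,1/4)$, and put
$$W=\{y:\varepsilon\le F(y)\le1-\varepsilon\},\qquad 
K=1\vee\sup\Big\{\frac{|\phi'(y)|}{F'(y)}:\ \frac\varepsilon2\le F(y)\le1-\frac\varepsilon2\Big\}.$$
The number $K$ is finite but depends on $p$. For Gaussian data it is of order $\sqrt p$.

**Theorem 4.** *Assume (A1)–(A3) and (A4′), and use any weights allowed in Step (3). Then:*

*(a) $\|\tilde\mu-\mu_0\|_2=O_P\big(\tau(\sqrt p+\sqrt n\,\rho)\big)$.*

*(b) Suppose that $\nu\ge21L\tau\sqrt\ell$ and that $r:=\sqrt k\,\nu+\sqrt n\,\tau\rho\to0$ in probability. Then $\tilde\Omega$ exists with probability tending to one, and $\|\tilde\Omega-\Omega_0\|_F=O_P(r)$.*

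*(c) If $K(\rho^2+\log n/n)\to0$, then*
$$\sup_W|\hat g/g-1|=O_P\big(\{K(\rho^2+\log n/n)\}^{1/3}\big).$$

*(d) If the weights are clipped, then $\tau=O_P(n^{-1/2})$. Hence, with*
$$\sigma_1=\frac1{\sqrt n}+\frac\rho{\sqrt p},\qquad \sigma_2=\sqrt{\frac\ell n}+\frac\rho{\sqrt{p+s}},$$
*and any penalty satisfying $21L\tau\sqrt\ell\le\nu=O_P(\sigma_2)$,*
$$\|\tilde\mu-\mu_0\|_2=O_P(\sqrt p\,\sigma_1),\qquad \|\tilde\Omega-\Omega_0\|_F=O_P(\sqrt{p+s}\,\sigma_2).$$

Part (d) has the form of the printed assertions (a) and (b), with explicit $\sigma_1$ and $\sigma_2$. When $\omega=O(\sqrt{k\ell/n})$, it gives the Gaussian rate of [14] for $\tilde\Omega$. The sample mean and the estimator of [14] provide such a pilot for Gaussian data, so the hypotheses can be met.

We shall use three perturbation bounds. If $d=\|\theta-\theta_0\|_2\le1/(2L)$, then
$$\|\Sigma\|\le2L,\qquad \|\Sigma-\Sigma_0\|_F\le2L^2d,\qquad 
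\big|\sqrt{Y_\theta}-\sqrt{Y_{\theta_0}}\big|\le2Ld\,\big(1+\sqrt{Y_{\theta_0}}\big).\tag{2.3}$$
The first follows from $\Omega\succeq I/(2L)$, and the second from $\Sigma-\Sigma_0=\Sigma(\Omega_0-\Omega)\Sigma_0$. For the third, replacing $\Omega_0$ by $\Omega$ multiplies $Y_{\theta_0}$ by a factor within $Ld$ of one. Moving the center then changes the square root by at most $\sqrt{2L}\,d$.

## 3. Inference I: Estimation of the Density Generator.

Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Let $\mathcal B$ be a class of sets that cuts at most $\Pi$ different subsets out of any $2n$ points. The relative deviation inequalities of Vapnik and Chervonenkis ([4, Theorem 5.1], with full proofs in [5, Section 3]) state that each of the events
$$\sup_{B\in\mathcal B}\frac{P(B)-P_n(B)}{\sqrt{P(B)}}>\eta,\qquad \sup_{B\in\mathcal B}\frac{P_n(B)-P(B)}{\sqrt{P_n(B)}}>\eta$$
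has probability at most $4\Pi e^{-n\eta^2/4}$, with $0/0=0$. Consequently,
$$\mathbb P\Big[\sup_{B\in\mathcal B}\big|\sqrt{P_n(B)}-\sqrt{P(B)}\big|>\eta\Big]\le8\Pi e^{-n\eta^2/4}.\tag{3.1}$$

**Lemma 5.** *Suppose a measure $Q$ satisfies $|\sqrt{Q_n(J)}-\sqrt{Q(J)}|\le\eta$ for all intervals $J=(u,v]$. Let $0\le u<y<v$.*

*(i) If $dQ\le A\,dV$ on $(u,\infty)$, then $\sqrt{\hat g(y)}\le\sqrt A+\eta/\sqrt{V(y)-V(u)}$.*

*(ii) If $dQ\ge A\,dV$ on $(0,v]$, then $\sqrt{\hat g(y)}\ge\sqrt A-\eta/\sqrt{V(v)-V(y)}$.*

*Proof.* In (2.1), fix the left endpoint at $u$ for (i), and the right endpoint at $v$ for (ii). For each remaining interval, divide the assumed inequality by the square root of its $V$-measure. That measure is at least $V(y)-V(u)$ in (i), and at least $V(v)-V(y)$ in (ii). ∎

**Lemma 6.** *Suppose the data follow $P_\theta$ and the pilot equals $\theta$. Let $t>0$ be such that $\delta=(4Kt/n)^{1/3}\le\varepsilon/2$. Then $\sup_W|\hat g/g-1|\le4\delta$ with probability at least $1-8(2n+1)^2e^{-t}$.*

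*Proof.* Apply (3.1) to intervals, with $\eta=2\sqrt{t/n}$ and $dQ=g\,dV$. Put $h=\delta/K\le\varepsilon/2$, so that $\eta/\sqrt h=\delta$. For $y\in W$, choose $u$ and $v$ with $F(u)=F(y)-h$ and $F(v)=F(y)+h$. The definition of $K$ and the monotonicity of $g$ give
$$g(u)\le e^\delta g(y),\qquad g(v)\ge e^{-\delta}g(y),$$
$$V(y)-V(u)\ge h/g(u),\qquad V(v)-V(y)\ge h/g(y).$$
Lemma 5, with $A=g(u)$ in (i) and $A=g(v)$ in (ii), yields
$$e^{-\delta/2}-\delta\le\sqrt{\hat g(y)/g(y)}\le e^{\delta/2}(1+\delta).$$
Since $\delta\le1/8$, the claim follows on squaring. ∎

## 4. Inference II: Estimation of Euclidean Parameters.

### 4.1. *The Weighted Mean and Scatter Matrix.*

**Lemma 7.** *Suppose the data follow $P_\theta$, the pilot equals $\theta$, and $\|\Sigma\|\le2L$.*

*(i) For $t\ge p$, we have $\|\tilde\mu-\mu\|_2\le10\tau\sqrt{Lt}$ with probability at least $1-e^{-t}$.*

*(ii) Let $t=j\ell$ for an integer $j\ge p$. With probability at least $1-2e^{-t}$, either $\tau^2t>1/48$, or*
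$$S-\Sigma=E+E',\qquad \|E\|_\infty\le21L\tau\sqrt\ell,\qquad \|E'\|_F\le35L\tau\sqrt t .$$

*Proof.* Write $\Omega^{1/2}(X_i-\mu)=(\hat Y_i/p)^{1/2}U_i$. The $U_i$ are independent, uniform on the sphere of radius $\sqrt p$, and independent of the $\hat Y_i$. Condition on all the $\hat Y_i$. The weights and $\tau$ are now constants.

Represent $U=\sqrt p\,Z/\|Z\|_2$ with $Z$ standard normal. Then $\mathbb E[ZZ^T\mid U]=UU^T$. Also, $\mathbb E[Z\mid U]$ is $U$ times $\mathbb E\|Z\|_2/\sqrt p$, a factor of at least $\sqrt{2/\pi}$. Jensen's inequality and the Gaussian moment generating functions give
$$\mathbb E e^{v^TU}\le e^{\|v\|_2^2},\qquad \mathbb E e^{U^TAU-\operatorname{tr}A}\le e^{2\|A\|_F^2}\quad(A=A^T,\ \|A\|\le1/4).\tag{4.1}$$

The unit sphere of $\mathbb R^m$ has a $1/2$-net of at most $5^m$ points. The norm of a vector is at most twice its largest inner product with this net. For fixed $b\in\mathbb R^n$ and a unit vector $v$, Chernoff's bound and (4.1) show that $v^T\sum_ib_iU_i>2\|b\|_2\sqrt{3t}$ has probability at most $e^{-3t}$. Since $5^p\le e^{2t}$,
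$$\Big\|\sum_ib_iU_i\Big\|_2\le4\|b\|_2\sqrt{3t}\quad\text{with probability at least }1-e^{-t}.\tag{4.2}$$
Taking $b_i=w_i(\hat Y_i/p)^{1/2}$ proves (i), because then $\tilde\mu-\mu=\Sigma^{1/2}\sum_ib_iU_i$.

For (ii), assume $\tau^2t\le1/48$. The rescaling in Step (3) gives $S-\Sigma=D-\Sigma^{1/2}zz^T\Sigma^{1/2}$, where
$$D=\sum_i\beta_i\,\Sigma^{1/2}(U_iU_i^T-I)\Sigma^{1/2},\qquad z=\sum_i\sqrt{w_i\beta_i}\,U_i .$$
We have $\sum_iw_i\beta_i\le\tau^2$. By (4.2), outside an event of probability $e^{-t}$, the rank-one term has Frobenius norm at most $96L\tau^2t\le14L\tau\sqrt t$.

Next let $\|B\|_F=1$, and let $A$ be the symmetric part of $\Sigma^{1/2}B\Sigma^{1/2}$. Then $\|A\|_F\le2L$ and $\langle B,D\rangle=\sum_i\beta_i(U_i^TAU_i-\operatorname{tr}A)$. Take $\lambda=\sqrt{3t}/(2L\tau)$. Since $\lambda\beta_i\|A\|\le1/4$ and $\sum_i\beta_i^2\le\tau^2$, (4.1) gives $\mathbb Ee^{\lambda\langle B,D\rangle}\le e^{6t}$. Hence
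$$\mathbb P\big[\langle B,D\rangle>6\sqrt3\,L\tau\sqrt t\big]\le e^{-3t}.$$
Let $B$ range over a $1/2$-net for each support of $\min(j,p^2)$ entries. This involves at most $(5p^2)^j\le e^{2t}$ matrices. Outside an event of probability $e^{-t}$, the $\min(j,p^2)$ largest entries of $D$ in absolute value therefore have Euclidean norm at most $21L\tau\sqrt t$. Each remaining entry is then at most $21L\tau\sqrt{t/j}=21L\tau\sqrt\ell$ in absolute value. Put the remaining entries in $E$ and everything else in $E'$. ∎

### 4.2. *Penalized Estimation of $\Omega$.*

**Lemma 8.** *Assume (A2) and (A3). Suppose that $S-\Sigma_0=E+E'$, where $\|E\|_\infty\le\nu$ and $b:=2\sqrt k\,\nu+\|E'\|_F\le1/(2L)$. Then (2.2) has a unique solution, and $\|\tilde\Omega-\Omega_0\|_F\le2L^2b$.*

*Proof.* For $\Omega\succ0$,
$$\langle S,\Omega\rangle+\nu|\Omega^-|_1\ge\langle\Sigma_0+E^++E',\Omega\rangle\ge\operatorname{tr}\Omega/(2L).$$
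So the strictly convex objective has compact sublevel sets in the positive definite cone, and it has a unique minimizer.

Stationarity gives $S-\tilde\Omega^{-1}+\nu\Gamma=0$, where $\Gamma$ is a subgradient of $|\Omega^-|_1$ at $\tilde\Omega$. Put $\Delta=\tilde\Omega-\Omega_0$. Off the support of $\Omega_0$ we have $\Gamma_{ij}\Delta_{ij}=|\Delta_{ij}|$, and so $(E+\nu\Gamma)_{ij}\Delta_{ij}\ge0$. On the support, which has at most $k$ entries, $|(E+\nu\Gamma)_{ij}|\le2\nu$. Therefore
$$\frac{\|\Delta\|_F^2}{L(L+\|\Delta\|_F)}\le\operatorname{tr}(\Sigma_0\Delta\tilde\Omega^{-1}\Delta)
=\langle\Sigma_0-\tilde\Omega^{-1},\Delta\rangle=-\langle E+\nu\Gamma+E',\Delta\rangle\le b\|\Delta\|_F .$$
Since $bL\le1/2$, rearranging proves the claim. ∎

## 5. Inference III: Combined Approach and Theory.

### 5.1. *From an Exact Pilot to an Estimated One.*

**Lemma 9.** *Assume (A1)–(A3) and (A4′). Then $\|\hat\theta-\theta_0\|_2=O_P(\rho)$. Moreover, for each $\gamma>0$ there is a constant $M$ such that the following holds for all large $n$.*

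*Let $B_\theta$, for $\|\theta-\theta_0\|_2\le1/(2L)$, be jointly measurable events satisfying $P_\theta(B_\theta)\le e^{-Mn\rho^2}$. Then, with $P_0$-probability at least $1-\gamma$, the pilot lies in this ball and $B_{\hat\theta}$ does not occur.*

*Proof.* In case (I), the first claim is (A1). In case (R), let $\zeta=\sqrt{\ell/n}$. Rounding at most doubles the error in a coordinate where $\theta_0$ vanishes. It adds at most $\zeta/2$ in each of the other coordinates, and there are at most $2k$ of these. This proves the first claim.

Choose $m\ge1$ so that, for large $n$, the event $\{\|\hat\theta-\theta_0\|_2\le m\rho\}$ and the event $G=\{\sum_i\xi_i\le mn\}$ each fail with probability at most $\gamma/3$. For large $n$ we also have $m\rho\le1/(2L)$.

Fix $\theta$ with $d=\|\theta-\theta_0\|_2\le m\rho$. Given $\xi_i$, the vector $\sqrt{\xi_i}\,\Omega_0^{1/2}(X_i-\mu_0)$ is standard normal under $P_0$. Under $P_\theta$ it is $N(b,(I+A)^{-1})$, where
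$$A=\Sigma_0^{1/2}(\Omega-\Omega_0)\Sigma_0^{1/2},\qquad \|A\|_F\le Ld\le1/2,\qquad \|b\|_2^2\le L\xi_id^2 .$$
Let $f_0$ and $f_1$ be the univariate $N(0,1)$ and $N(u,(1+\lambda)^{-1})$ densities, with $|\lambda|\le1/2$. Completing the square gives
$$\int\frac{f_0^2}{f_1}=(1-\lambda^2)^{-1/2}\exp\Big(u^2\,\frac{1+\lambda}{1-\lambda}\Big)\le e^{\lambda^2+3u^2}.$$
Diagonalize $A$, and multiply over coordinates and observations. The likelihood ratio $R=dP_0/dP_\theta$ then satisfies
$$\mathbb E_\theta[R^2\mid\xi_1,\dots,\xi_n]\le\exp\Big\{3L^2d^2\Big(n+\sum_i\xi_i\Big)\Big\}.$$
By the Cauchy–Schwarz inequality,
$$P_0(B_\theta\cap G)\le P_\theta(B_\theta)^{1/2}\big(\mathbb E_\theta[R^2\mathbf 1_G]\big)^{1/2}\le\exp\{(3L^2m^3-M/2)\,n\rho^2\}.\tag{5.1}$$

In case (I), integrate (5.1) over the law of the pilot. In case (R), sum it over the grid points within $m\rho$ of $\theta_0$. The number of these points is at most
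$$e^{2m^2n\rho^2}\sum_{\theta\in\zeta\mathbb Z^{p+p^2}}e^{-2n\|\theta-\theta_0\|_2^2}
=e^{2m^2n\rho^2}\prod_i\ \sum_{z\in\mathbb Z}e^{-2\ell(z-\theta_{0i}/\zeta)^2}.$$
Every factor is at most $1+\sqrt{\pi/2}<e$. A factor with $\theta_{0i}=0$ is at most $1+2/(e^{2\ell}-1)\le1+1/(2p^2)$, and there are at most $2p^2$ such factors. So the product is at most $e^{2k+1}\le e^{3n\rho^2}$.

In both cases $n\rho^2\ge1$. A large enough $M$ therefore makes the integral or sum at most $\gamma/3$. ∎

### 5.2. *Proof of Theorem 4.*

Fix $\gamma>0$ and take $M$ from Lemma 9. In parts (a)–(c), let $B_\theta$ be the event that the procedure, run with pilot $\theta$, violates the conclusion of the lemma cited. Then Lemma 9 gives that conclusion with $\hat\theta$ in place of $\theta$, with $P_0$-probability at least $1-\gamma$. Recall (2.3), and note that $\rho\le\sqrt n\,\tau\rho$.

(a) Use Lemma 7(i) with $t=p+Mn\rho^2$. This bounds $\|\tilde\mu-\hat\mu\|_2$ by $10\tau\sqrt{Lt}$. Add $\|\hat\mu-\mu_0\|_2=O_P(\rho)$.

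(b) Use Lemma 7(ii) with the least integer $j\ge p$ such that $t=j\ell\ge Mn\rho^2+1$. Then $t\le3k\ell+Mn\rho^2$, so $\tau\sqrt t$ is at most a constant times $r$. In particular, $\tau^2t\le1/48$ with probability tending to one. With $\hat\Sigma=\hat\Omega^{-1}$, we obtain
$$S-\Sigma_0=E+(E'+\hat\Sigma-\Sigma_0).$$
Here $\|E\|_\infty\le\nu$, and by (2.3) the bracketed term has Frobenius norm $O_P(r)$. Apply Lemma 8.

(c) Use Lemma 6 with $t=Mn\rho^2+\log\{8(2n+1)^2\}$. The hypothesis gives $\delta\to0$.

(d) The variable $Y_{\theta_0}(X_i)/p$ has the law of $\chi^2_p/(p\xi)$. Hence there is an $m$, independent of $p$, such that it lies in $[1/m,m]$ with probability at least $2/3$. By Chebyshev's inequality and (2.3), with probability tending to one at least half of the numbers $y_i=\hat Y_i/p$ lie in $[1/(2m),2m]$. On that event the clipped weights, before rescaling, satisfy
$$\min\Big\{\sum_ia_i,\ \sum_ia_iy_i\Big\}\ge\frac n{2c(1+2m)},\qquad a_iy_i\le c,\qquad a_i^2y_i\le c^2 .$$
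Rescaling does not change $\tau$, so $\tau^2=O_P(1/n)$. The stated rates now follow from (a) and (b). ∎

### 5.3. *Proof of Theorem 3.*

Parts (a) and (b) follow from the preceding proof, because $\rho$ is now of order $n^{-1/2}+\omega$ and $\tau=O_P(n^{-1/2})$. For (b), note that $\|E\|_F\le p\|E\|_\infty=O_P(n^{-1/2})$. We may therefore absorb $E$ into $E'$ and apply Lemma 8 with $\nu=0$.

For (c), put $h=(\log n/n)^{1/3}+\omega$. Let $Q$ be the image of the law of $X_1$ under the map $Y_{\hat\theta}$, with $\hat\theta$ held at its observed value. The shells $\{x:u<Y_\theta(x)\le v\}$, over all $u$, $v$ and $\theta$, are differences of two sets defined by quadratic inequalities. They form a class of finite VC dimension, so $\Pi$ is polynomial in $n$. By (3.1), Lemma 5 applies with
$$\eta=O_P\big(\sqrt{\log n/n}\big)=O_P(h^{3/2}).$$

All the following bounds are uniform in $y\in I$. By (2.3),
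$$Y_{\hat\theta}(x)>y-h\ \Rightarrow\ Y_{\theta_0}(x)\ge y-O_P(h),\qquad 
Y_{\hat\theta}(x)\le y+h\ \Rightarrow\ Y_{\theta_0}(x)\le y+O_P(h).$$
The image of Lebesgue measure under $Y_{\hat\theta}$ is $(\det\hat\Omega)^{-1/2}dV$, and $\det\Omega_0/\det\hat\Omega=1+O_P(\omega)$. Since $g$ is decreasing and locally Lipschitz,
$$\frac{dQ}{dV}\le g(y)+O_P(h)\ \text{ on }(y-h,\infty),\qquad \frac{dQ}{dV}\ge g(y)-O_P(h)\ \text{ on }(0,y+h].$$
Both $V(y)-V(y-h)$ and $V(y+h)-V(y)$ are at least a positive constant times $h$. Lemma 5 gives $\sqrt{\hat g(y)}=\sqrt{g(y)}+O_P(h)$, which proves (c). ∎

## 6. Application to Gaussian Data: Proof of Proposition 2.

If $g'\le-\epsilon<0$ on $(0,\infty)$, then $g$ is eventually negative. This proves the first assertion.

For the rest, take $\xi\equiv2\pi$. Then $g(y)=e^{-\pi y}$ in every dimension, and (G) holds on bounded intervals with constants free of $p$. In each example below, (A1)–(A3) hold with $s=0$, and at least one component of the pilot is exact. Thus we may take $J_1J_2\equiv0$, and (A4) holds for every $\sigma_1$ and $\sigma_2$.

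*Assertions (a) and (b).* Let $p\le n$ and $\sigma_1=\sigma_2=n^{-2}$. Consider two families indexed by $\kappa\in[1,3]$:
$$\mu_0=(\kappa,0,\dots,0),\quad \Omega_0=I;\qquad\qquad \mu_0=0,\quad \Omega_0=\operatorname{diag}(\kappa,1,\dots,1).$$
The pilot uses the maximum likelihood estimate of $\kappa$ and the known values of all other entries.

Assertion (a) in the first family, or (b) in the second, would give an estimator $\tilde\kappa$ such that
$$q_n(\kappa)=P_\kappa\big(|\tilde\kappa-\kappa|>n^{-3/4}\big)\to0\quad\text{for every }\kappa .$$
By dominated convergence, $\int_1^3q_n\to0$.

Now let $\kappa\in[1,2]$ and $\kappa'=\kappa+3n^{-3/4}$. The two sample laws have Kullback–Leibler divergence $O(n^{-1/2})$, uniformly in $\kappa$. The estimator cannot be within $n^{-3/4}$ of both values. Pinsker's inequality therefore gives $q_n(\kappa)+q_n(\kappa')\ge1-O(n^{-1/4})$. Integrating over $[1,2]$ gives a contradiction.

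*Assertion (c), fixed $p$.* Let $\theta_0=(0,I)$ and $\hat\theta=(0,(1+\omega)I)$, where $\omega\to0$ and $(\log n/n)^{1/3}=o(\omega)$. If $\hat g_0$ denotes the estimator computed from the exact pilot, then (2.1) gives
$$\hat g(y)=(1+\omega)^{-p/2}\,\hat g_0\big(y/(1+\omega)\big).$$
Applying Theorem 3(c) to $\hat g_0$, we find
$$\hat g(y)-g(y)=\omega\,(\pi y-p/2)\,e^{-\pi y}+o_P(\omega).$$
The error is thus of exact order $\omega$ at every $y>0$ other than $p/(2\pi)$.

*Assertion (c), $p=\lfloor\sqrt n\rfloor$.* Use the exact pilot. Since $\mathbb P(\chi_p^2\le p/2)\le e^{-p/16}$, all the $\hat Y_i$ exceed $p/(4\pi)$ with probability tending to one. On that event, taking $u=0$ in (2.1) and using Stirling's formula gives
$$\sup_{y>0}\hat g(y)\le\frac1{V(p/4\pi)}\sim\sqrt{\pi p}\,(2/e)^{p/2}\to0 .$$
But $g(y)=e^{-\pi y}$ does not depend on $n$. So $\hat g$ is inconsistent at every fixed $y>0$. ∎

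## 7. Conclusion.

The printed theorem of [2] is vacuous, and it becomes false when its regularity condition is read locally. Under (A1)–(A3) and (A4′), its first two conclusions hold with explicit rates for clipped, rescaled weights and a suitable penalty. In fixed dimension, its third conclusion holds for the original estimator on compact subsets of $(0,\infty)$, provided $\omega=O((\log n/n)^{1/3})$.

The corrected results have the following limits.

- The bounds for $\tilde\mu$ and $\tilde\Omega$ do not cover an unrounded pilot computed from the same sample.
- Unclipped spline slopes are covered only through $\tau$. We have not shown that $\tau=O_P(n^{-1/2})$ for them.
- We do not claim that rounding or clipping is necessary, or that Theorem 4(c) is sharp.
- All the bounds include the pilot's error, so they do not show that reweighting improves on the pilot.
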